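# The Minimax Cost, up to Logarithms, of Differentially Private One-Shot Likelihood Reconstruction for Linear Mixed Models with Random Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random-intercept model, one round of noisy site summaries gives an unbiased reconstruction of the pooled log-likelihood, at a privacy cost that stays bounded as the between-site variance grows. This study determines how far that result extends. Consider $K$ independent and identically distributed sites with $n\ge2$ bounded records each, a fixed number of fixed effects, and a fixed number $q\ge2$ of random effects. The random-effect covariance is at most $R\ge1$ times the residual variance. Under site-level $(\varepsilon,\delta)$-differential privacy with $\varepsilon\le1$ and $\delta\le1/(nK)$, the one-shot minimax mean squared error for the per-patient log-likelihood is, up to powers of $\log(nR)$,

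$$
\min\Big\{1,\frac{(nR)^{\alpha(q)}}{K\varepsilon^2}\Big\},\qquad \alpha(q)=\max\Big\{\frac q2-1,\;q-4\Big\}.
$$

The worst case is taken over site distributions and a compact parameter set. Thus one random slope costs only logarithmic factors, a second costs a polynomial factor, and the exponent changes its growth rate at six random effects. The same rate holds under record-level privacy when $n\varepsilon$ is bounded. For bounded $n$, the lower bound also applies to the fixed effect targeted by maximum likelihood under a small misspecification of the mean.

## 1 Introduction

A one-shot federated analysis requires each site to send its message before anyone knows where the likelihood will be evaluated. For example, suppose that the $n$ patients at a site share the random-effect covariates $z$ and all have residual one. At residual variance one and random-effect covariance $Ruu^\top$, the quadratic term of the log-likelihood, per patient, is proportional to

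$$
\frac{1}{1+nR\,(z^\top u)^2}.
$$

With a random intercept alone, $z=1$ and this weight is public. With two slopes, $z=(1,z_1,z_2)^\top$, and the weight is concentrated on a strip of width about $(nR)^{-1/2}$ in the covariate plane. The server chooses the strip afterwards, so one private message must serve for every strip.

Without privacy, this causes no difficulty. Site-level Gram matrices determine the likelihood of a linear mixed model (LMM) exactly (Luo et al., 2022; Limpoco et al., 2025). Hanada, Shimokawa and Maruo (2026) added differential privacy (DP) for a random-intercept working covariance. Their perturbed log-likelihood is unbiased, and their privacy cost is of order $\log(1/\delta)/(K\varepsilon^2)$. They left richer covariance structures open, suggesting that further summaries or approximations might be needed. Other recent work treats private longitudinal regression (Sopa et al., 2026) and minimax rates for private federated estimation (Auddy et al., 2026).

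Two lines of work are closest in method. Edmonds, Nikolov and Ullman (2020) showed that an approximate factorization norm governs the error of non-interactive locally private linear queries. Their theory leaves that norm to be determined for each family of queries. Lafforgue and de la Salle (2011) and Parcet, Ricard and de la Salle (2022) used spherical averages to prove that radial kernels on $\mathrm{SL}_q(\mathbb R)$ with bounded factorization norm have smoothness of order about $(q-2)/2$. The same phenomenon underlies the branch $q/2-1$ here. To our knowledge, the branch $q-4$ and the matching upper bound are new.

This study makes three contributions, for bounded data and fixed dimensions. (i) An unbiased, purely private, one-shot reconstruction of the LMM log-likelihood is given for every $q\ge2$. (ii) A lower bound shows that no other summaries or approximations improve its worst-case error by more than logarithmic factors, whenever that error is at most one. This holds under site-level privacy, and under record-level privacy with $n\varepsilon$ bounded. (iii) For bounded site sizes, the obstruction is shown to affect the pseudo-true fixed effect itself.

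Section 2 describes the model, and Section 3 defines the protocols and the proposed mechanism. The results are stated in Section 4 and discussed in Section 5. Appendix A constructs the hard distributions, and Appendix B contains the proofs.

## 2 Lossless one-shot reconstruction with random slopes

### 2.1 LMM and pooled likelihood

Site $k$ holds $\mathcal D_k=(y_k,X_k,Z_k)$, where $X_k$ is $n\times p$ and $Z_k$ is $n\times q$ with first column $\mathbf 1_n$. The working model is

$$
y_k=X_k\beta+Z_kb_k+e_k,\qquad b_k\sim N(0,\sigma^2\Gamma),\quad e_k\sim N(0,\sigma^2I_n),\quad b_k\perp e_k .
$$

Write $\theta=(\beta,\sigma^2,\Gamma)$ and $\Omega=I_n+Z\Gamma Z^\top$. The per-patient log-likelihood of a site is

$$
m_\theta(\mathcal D)=-\frac12\Big[\log\sigma^2+\frac{\log\det\Omega}{n}+\frac{(y-X\beta)^\top\Omega^{-1}(y-X\beta)}{n\sigma^2}\Big].
$$

The pooled version is $\ell_K(\theta)=K^{-1}\sum_km_\theta(\mathcal D_k)$. Its expectation under a site distribution $P$ is $\ell_P(\theta)$.

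### 2.2 Reconstruction from summaries

For $q=1$, let $S_k=(y_k,X_k)^\top(y_k,X_k)$ and $T_k=(y_k,X_k)^\top\mathbf 1_n\mathbf 1_n^\top(y_k,X_k)$. Then

$$
\frac1n(y_k,X_k)^\top\Omega^{-1}(y_k,X_k)=\frac{S_k}{n}-\frac{n\Gamma}{1+n\Gamma}\,\frac{T_k}{n^2}.
$$

This expression is linear in two bounded summaries, with bounded coefficients, and the determinant term is public. Adding noise to these summaries therefore gives an unbiased reconstruction whose variance is bounded uniformly in $n$ and $\Gamma$.

For $q\ge2$, the identity $\Omega^{-1}=I-Z\Gamma(I+Z^\top Z\Gamma)^{-1}Z^\top$ shows that the Gram matrix of $(y,X,Z)$ still determines the likelihood. However, the private matrix $Z^\top Z$ now enters through an inverse and a determinant, and substituting a noisy version introduces bias.

## 3 Differentially private one-shot reconstruction

### 3.1 DP protocols

Two datasets are *$(\varepsilon,\delta)$-indistinguishable* under a mechanism $Q$ if $Q(E\mid\mathcal D)\le e^\varepsilon Q(E\mid\mathcal D')+\delta$ for every event $E$, and likewise with $\mathcal D$ and $\mathcal D'$ exchanged.

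**Definition 1.** In a *one-shot protocol*, each site applies a mechanism to its own data and sends one message, taking values in a standard Borel space. The mechanisms may differ across sites and may use public randomness independent of the data. The server may process the messages arbitrarily. The protocol is *site-level private* if every two site datasets are $(\varepsilon,\delta)$-indistinguishable. It is *record-level private* if this holds for datasets that differ in one patient.

Site-level privacy implies record-level privacy. The latter is the formal definition used by Hanada et al. (2026).

### 3.2 Proposed mechanism

The factorization norm of a kernel $F(a,b)$ is

$$
\gamma(F)=\inf\Big\{\sup_a\|\phi(a)\|\,\sup_b\|h(b)\|:\ F(a,b)=\langle\phi(a),h(b)\rangle\Big\},
$$

where $\phi$ and $h$ take values in a Hilbert space. Choose a factorization

$$
m_\theta(\mathcal D)=\langle\phi(\mathcal D),h(\theta)\rangle_{\ell^2},\qquad\|\phi(\mathcal D)\|=1,\quad\|h(\theta)\|\le2\gamma(m).\tag{1}
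$$

Site $k$ releases a sequence $\zeta_k$ whose density, relative to independent standard normal coordinates, is

$$
1+\tanh(\varepsilon/2)\operatorname{sgn}\langle\zeta,\phi(\mathcal D_k)\rangle .
$$

The server computes

$$
\tilde\ell(\theta)=\sqrt{\pi/2}\,\coth(\varepsilon/2)\,\frac1K\sum_{k=1}^K\langle\zeta_k,h(\theta)\rangle .\tag{2}
$$

The series defining these pairings converge almost surely. This is the factorization mechanism of Edmonds et al. (2020), with a Gaussian form of the randomizer of Duchi, Jordan and Wainwright (2018); see also Błasiok et al. (2019). The main task is to bound $\gamma(m)$.

## 4 Minimax theory

Put $\Lambda=nR$ and $\alpha=\max\{q/2-1,\,q-4\}$. The first values of the exponent are:

| Random effects $q$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Exponent $\alpha$ | 0 | 1/2 | 1 | 3/2 | 2 | 3 | 4 |

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and $q$. Three conditions are used.

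- **(A1) Parameters.** Here $p\ge1$, $q\ge2$, $n\ge2$, $R\ge1$, and $\Theta=\{\|\beta\|\le1,\ 1/10\le\sigma^2\le10,\ 0\preceq\Gamma\preceq RI\}$.
- **(A2) Data.** All entries of $y,X,Z$ lie in $[-1,1]$. The sites are independent with a common law $P$, which need not follow the working model.
- **(A3) Privacy.** The parameters satisfy $0<\varepsilon\le1$ and $0\le\delta\le1/(nK)$.

**Proposition 1.** *On the data and parameter spaces in (A1)–(A2), $\gamma(m)\lesssim\Lambda^{\alpha/2}(\log\Lambda)^{2q+5}$.*

**Theorem 1 (Upper bound).** *Under (A1)–(A3), protocol (2) is site-level $(\varepsilon,0)$-private. For all datasets and every $\theta\in\Theta$,*

$$
E[\tilde\ell(\theta)\mid\mathcal D_1,\dots,\mathcal D_K]=\ell_K(\theta),\qquad
\operatorname{Var}[\tilde\ell(\theta)\mid\mathcal D_1,\dots,\mathcal D_K]\lesssim\frac{\Lambda^\alpha(\log\Lambda)^{4q+10}}{K\varepsilon^2}.
$$

*The same bound holds for $E\{\tilde\ell(\theta)-\ell_P(\theta)\}^2$.*

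In particular, the intercept-and-slope model has the same rate $1/(K\varepsilon^2)$ as the random-intercept model at the site level, up to logarithms. The next result shows that the polynomial factor for larger models is necessary, even for biased estimators.

**Theorem 2 (Lower bound).** *Under (A1)–(A3), every site-level private one-shot protocol and every estimator $\hat\ell$ satisfy*

$$
\sup_P\sup_{\theta\in\Theta}E\{\hat\ell(\theta)-\ell_P(\theta)\}^2\ \ge\ c\min\Big\{1,\frac{\Lambda^\alpha}{K\varepsilon^2}\Big\},
$$

*where $c>0$ depends only on $q$. The same holds for record-level private protocols with $n\varepsilon\le\bar\varepsilon$, where $c$ then depends on $q$ and $\bar\varepsilon$.*

Since $|m_\theta|\lesssim\log\Lambda$, the zero estimator has squared error $O(\log^2\Lambda)$. Theorems 1 and 2 therefore determine the minimax risk for every $K$, up to powers of $\log\Lambda$.

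The polynomial factor is caused by the one-shot restriction. If $\theta$ were announced first, each site could add Laplace noise to the single number $m_\theta(\mathcal D_k)$, giving error $O(\log^2\Lambda/(K\varepsilon^2))$. A well-conditioned pooled design does not remove the factor: the proof still applies when each site is drawn, with probability one half, from any prescribed law.

One might hope to estimate the maximizer without reconstructing the likelihood elsewhere. The following theorem limits that approach.

**Theorem 3 (The maximum likelihood target).** *Assume (A1)–(A3), with $p=1$ and $X=\mathbf 1_n$. Let $t^2=c\min\{1,\Lambda^\alpha/(K\varepsilon^2)\}$, where $t>0$ and $c=c(q)$ is sufficiently small. For every site-level private one-shot protocol and every estimator $\hat\beta$, there are a law $P$ and a matrix $0\prec\Gamma_0\prec RI$ with the following properties.*

1. *$E(yy^\top\mid Z)=(I+Z\Gamma_0Z^\top)/9$, $\ \|Z\Gamma_0Z^\top\|\le1/4$, and $\|E(y\mid Z)\|\le t$.*
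2. *The fixed effect $\beta_0$ of every maximizer of $\ell_P$ on $\Theta$ is within $O(t^2/\sqrt n)$ of $\beta_*$, the population generalized least squares coefficient at $\Gamma_0$.*
3. *For every such $\beta_0$, $\ E(\hat\beta-\beta_0)^2\gtrsim t^2/n$.*

*The statement also holds under record-level privacy, with $c$ depending on $q$ and $n$.*

Bounded $n$ and $K\to\infty$ is the regime of Hanada et al. (2026), whose theory also allows pseudo-true parameters. In that regime, Theorem 3 forces an error of order $R^\alpha/(K\varepsilon^2)$.

Property 2 shows that this error does not come from an unstable maximizer. The value $\beta_*$ is a ratio of two means of bounded variables, with denominator at least $4/5$. If $\Gamma_0$ were announced, each site could release those two variables with Laplace noise. This would estimate $\beta_0$ with error $O(1/(K\varepsilon^2)+t^4)$, which is $O(1/(K\varepsilon^2))$ for large $K$.

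## 5 Conclusion

At the site level, private one-shot likelihood reconstruction extends to one random slope at logarithmic cost, and no further. With two or more slopes, the number of sites needed for a given worst-case accuracy grows as $(nR)^\alpha$, up to logarithms, whatever summaries are shared.

The results have several limits. The dimensions are fixed, and the constants and logarithmic factors have not been optimized. The upper bound concerns statistical accuracy, and no claim is made about computation or message length. The hard designs are nearly collinear in the directions where the random effects are large. Theorem 3 uses a small misspecification of the mean, so it does not exclude cheaper estimators under an exactly correct model. Finally, the record-level rate for unbounded $n\varepsilon$ remains open.

## Appendix A. Formulation of the hard family

Take $r=1$ if $q\le6$ and $r=2$ otherwise. Put $d=q-2r$, so that $rd/2=\alpha$. Blocks with $d$ rows or columns are absent when $d=0$.

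Split the patients into $r$ groups of sizes $n_j\ge n/3$. Let $O$ be the $n\times r$ matrix whose columns are the group indicators, normalized to unit length. Then $w=O^\top\mathbf 1_n/\sqrt n$ is a unit vector. Let $J$ be the $r\times r$ lower triangular matrix of ones.

A design is indexed by $v=(T,V)\in\mathbb R^{r\times r}\times\mathbb R^{r\times d}$. Each patient in group $j$ receives the $j$th row of $(J,T,V)$, so the first column of $Z$ is $\mathbf 1_n$.

A covariance is indexed by $u=(S,A)\in\mathbb R^{r\times r}\times\mathbb R^{d\times r}$ through

$$
U=\begin{pmatrix}J^{-1}S\\ I_r\\ A\end{pmatrix},\qquad\Gamma_u=\rho\,UU^\top,\qquad\rho=c_qR .
$$

The entries of $S,A,V$ range over $[-1/(3q),1/(3q)]$, and those of $T$ over $[-2/3,2/3]$. The constant $c_q\le1$ is chosen so that $\Gamma_u\preceq(R/2)I$.

Set $D=\operatorname{diag}(\sqrt{\rho n_j})$ and $B=D(S+T+VA)$. Then $\sqrt\rho\,ZU=OB$, and hence

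$$
n^{-1}\mathbf 1_n^\top(I+Z\Gamma_uZ^\top)^{-1}\mathbf 1_n=f(B):=w^\top(I+BB^\top)^{-1}w .\tag{3}
$$

Let $\eta=\sqrt{c_q}/3$, $H=(I_r+\eta^2e_1e_1^\top)^{-1/2}$, and $f_\eta(B)=f(BH)$.

**Lemma 1.** *There are $\kappa>0$ and a smooth function $\psi$ on $\mathbb R^{r\times r}$, both depending only on $q$, such that $\psi$ is supported in $\{\|B\|\le\eta\}$ and*

$$
\int|\psi|=1,\qquad\int\psi f\ge\kappa,\qquad\int\psi(f-f_\eta)\ge\kappa,\qquad|\hat\psi(\xi)|^2\lesssim|\det\xi|^d .
$$

*Proof.* Let $L=2q$ and $\Box=\det(\partial/\partial B_{ij})$. It is first shown that $\Box^Lf(0)$ is nonzero and independent of $w$. For $r=1$, this follows from the power series of $1/(1+B^2)$.

For $r=2$, rotation invariance gives $\Box^Lf(0)=\frac12\Box^L\operatorname{tr}\{(BB^\top)^L\}$. Write

$$
B=\begin{pmatrix}z_1+z_3&z_4-z_2\\ z_4+z_2&z_1-z_3\end{pmatrix},\qquad\text{so that}\qquad4\Box=\partial_1^2+\partial_2^2-\partial_3^2-\partial_4^2 .
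$$

Substituting $(iz_3,iz_4)$ for $(z_3,z_4)$ turns $4\Box$ into the Laplacian on $\mathbb R^4$. On homogeneous polynomials of degree $2L$, the $L$th power of the Laplacian is a positive multiple of the mean over the unit sphere.

On that sphere, $\det B=1$ and $\operatorname{tr}BB^\top=2\cos\varphi$, where $\cos\varphi=z_1^2+z_2^2-z_3^2-z_4^2$ is uniform on $[-1,1]$. The eigenvalues of $BB^\top$ are therefore $e^{\pm i\varphi}$. The mean of $\operatorname{tr}\{(BB^\top)^L\}$ is

$$
\int_0^\pi\cos(L\varphi)\sin\varphi\,d\varphi=\frac2{1-L^2}\ne0 .
$$

For either $r$, the chain rule gives $\Box^Lf_\eta(0)=(1+\eta^2)^{-L/2}\Box^Lf(0)$. Thus $\Box^Lf$ and $\Box^L(f-f_\eta)$ have the same sign and are bounded away from zero on a small ball about the origin, uniformly in $w$.

Take a nonzero smooth $\psi_0\ge0$ supported in this ball and in $\{\|B\|\le\eta\}$. Set $\psi=\pm\Box^L\psi_0/\|\Box^L\psi_0\|_1$, using that common sign. Integration by parts gives both integral inequalities. Finally, $|\hat\psi|$ is a constant times $|\det\xi|^L|\hat\psi_0|$, where $\hat\psi_0$ decays rapidly and $2L\ge d$. ∎

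Define the signed density

$$
\pi_u(v)=c_V^{-1}(\det D)^r\,\psi\{D(S+T+VA)\},
$$

where $c_V$ is the volume of the range of $V$. On its support, the entries of $D^{-1}B$ and of $S+VA$ are at most $1/3$ in absolute value, so $T$ lies in its range. Hence $|\pi_u|$ is a probability density, under which $B$ has density $|\psi|$.

**Lemma 2.** *If $u$ is uniform on its range, then for every square-integrable function $g$ on the range of $v$,*

$$
E_u\Big(\int\pi_u(v)g(v)\,dv\Big)^2\lesssim\Lambda^{-\alpha}\int g^2 .
$$

*Proof.* Extend $g$ by zero, and regard $\int\pi_ug$ as a function of all real $(S,A)$. Its Fourier transform in $S$ is a constant times

$$
\hat\psi(D^{-1}\xi)\int e^{i\langle\xi A^\top,V\rangle}\hat g(-\xi,V)\,dV,
$$

where $\hat g$ is the transform in $T$. The map $A\mapsto\xi A^\top$ has Jacobian $|\det\xi|^d$. Plancherel's identity, applied in $A$ and then in $\xi$, bounds the squared $L^2$ norm of $\int\pi_ug$ by a constant times

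$$
\sup_{\det\xi\ne0}\frac{|\hat\psi(D^{-1}\xi)|^2}{|\det\xi|^d}\int g^2\ \lesssim\ (\det D)^{-d}\int g^2 .
$$

Since $\det D\asymp\Lambda^{r/2}$ and $u$ has bounded density, the claim follows. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Notation introduced in this subsection is local to it. For a matrix-valued kernel, $\gamma$ denotes the largest norm of an entry.

The following standard facts are used (Pisier, 2001, Chapter 5). The functional $\gamma$ is a norm and is submultiplicative under pointwise products. For a function of one argument, it equals the supremum norm. It is also the supremum of its values on finite submatrices, so the triangle inequality applies to integrals.

**Lemma 3.** *Let $q\ge2$ and $M\ge2$. On $\{I\preceq G,A\preceq M^2I\}$, the kernel $F(G,A)=G^{1/2}(G+A)^{-1}G^{1/2}$ satisfies $\gamma(F)\lesssim M^\alpha(\log M)^{2q+4}$.*

The proof writes $F$ as a pairing of Gaussian differential forms, in the spirit of Mathai and Quillen (1986). The special role of rank two parallels the cosine transform (Alesker and Bernstein, 2004).

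*Proof.* **Step 1: An integral over pairs of vectors.** Write spectral decompositions $G=\sum_{l=1}^qg_lg_l^\top$ and $A=\sum_{l=1}^qa_la_l^\top$, with the vectors in order of decreasing length. Sorting these lengths into dyadic intervals gives $O(\log^{2q}M)$ product classes.

It suffices to prove the bound $M^\alpha\log^4M$ on a class where each length is comparable to a prescribed number in $[1,M]$. List these $2q$ numbers as $\nu_1\ge\dots\ge\nu_{2q}$.

After an orthogonal conjugation depending only on $G$, the entries of $F$ are

$$
g_i^\top(G+A)^{-1}g_{i'}=\frac{\det(G+A)}{2(2\pi)^q}\int_{\mathbb R^{q\times2}}g_i^\top xx^\top g_{i'}\,e^{-\operatorname{tr}\{x^\top(G+A)x\}/2}\,dx,
$$

where $x=(x_1,x_2)$. Let $g_I$ and $a_J$ denote wedge products, and let $[\cdot]$ denote the coefficient of a $q$-form. The Cauchy–Binet formula gives

$$
\det(G+A)=\sum_{|I|+|J|=q}[g_I\wedge a_J]^2 .
$$

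Fix a nonzero smooth function $\chi\ge0$ of the trace and determinant of $x^\top x$, supported where both singular values of $x$ lie in $[1/2,2]$. The Haar integral $\int_{\mathrm{GL}_2}\chi(xh^{-1})\,dh$ is the same positive constant for every $x$ of rank two. Insert this integral and replace $x$ by $xh$.

In the singular values $s_1>s_2$ of $h$, Haar measure is proportional to $(s_1/s_2-s_2/s_1)\,ds_1ds_2/(s_1s_2)$. The orthogonal factors of $h$ disappear, because both $\chi$ and the original integrand are right $O(2)$-invariant. Thus $\gamma(F)$ is bounded by a sum of $O(1)$ integrals

$$
\iint_{s_1>s_2>0}\mathcal N(s)\,\frac{ds_1ds_2}{s_1s_2},\qquad
\mathcal N(s)=\frac{s_1}{s_2}(s_1s_2)^q\gamma(\mathcal T_s),\qquad
\mathcal T_s=[g_I\wedge a_J]^2\int\chi f_Gf_A\,dx .
$$

Here and below, $f_G$ denotes a polynomial in the $2q$ variables $s_jg_l^\top x_j$, with bounded degree and coefficients, multiplied by $\exp\{-\frac12\sum_{j,l}(s_jg_l^\top x_j)^2\}$. The symbol $f_A$ has the analogous meaning.

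The lemma follows once it is shown that

$$
\mathcal N(s)\lesssim M^\alpha(\log M)^2\,e^{-cs_1^2}\min(1,s_2M),\tag{4}
$$

because the last two factors have integral $O(\log^2M)$.

**Step 2: Gaussian estimates.** Write $\langle z\rangle=(1+|z|^2)^{1/2}$, $r_{jl}=\langle s_j\nu_l\rangle$ and $b_j=\langle s_jM\rangle$.

Call $u$ a *$G$-packet* if it is $f_G$ times a smooth, possibly tensor-valued function supported where the singular values of $x$ lie in $[1/3,3]$. That function may depend on $G$, but each of its derivatives must be uniformly bounded. Define $A$-packets in the same way.

Put $D_j=(I+s_j^2G)^{1/2}$ and $z_j=D_jx_j$. The maps $z_j\mapsto x_j$ and $z_j\mapsto s_jg_l^\top x_j$ are contractions, and $\sum_l(s_jg_l^\top x_j)^2=|z_j|^2-|x_j|^2$. Hence each fixed $z$-derivative of $u$ is $O(e^{-|z|^2/4})$. On the support, $|z_1|\ge s_1/3$ because $G\succeq I$. Changing variables and integrating by parts gives

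$$
\|u\|_2\lesssim e^{-cs_1^2}\prod_{j=1}^2(\det D_j)^{-1/2},\qquad
|\hat u(\xi)|\lesssim e^{-cs_1^2}\prod_{j=1}^2\frac{\langle D_j^{-1}\xi_j\rangle^{-q}}{\det D_j}.\tag{5}
$$

The corresponding bounds hold for $A$-packets.

**Step 3: Contractions.** For $E\subseteq\{1,2\}$, put $x_E=\bigwedge_{j\in E}x_j$, $s_E=\prod_{j\in E}s_j$ and $\vartheta=x_E/|x_E|^2$. Let $\iota_E$ denote contraction with the vectors $x_j$, $j\in E$. Every $q$-form $\omega$ equals $\pm\vartheta\wedge\iota_E\omega$. For forms whose degrees sum to $q$, the Leibniz rule therefore gives

$$
[\omega\wedge\omega']=\sum_{S\subseteq E}\pm[\vartheta\wedge\iota_S\omega\wedge\iota_{E\setminus S}\omega'].\tag{6}
$$

Apply (6) to both factors $[g_I\wedge a_J]$ inside the integral defining $\mathcal T_s$. Contraction with $x_j$ deletes one vector, say $g_l$, and produces the factor $s_j^{-1}(s_jg_l^\top x_j)$. The term in parentheses is absorbed into $f_G$.

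Hence $\mathcal T_s$ is a sum of $O(1)$ terms $\pm s_E^{-2}\int\mathcal B(u,v)\,dx$, where

$$
u=\chi f_G\,(\vartheta\wedge g_{I_1})\otimes(\vartheta\wedge g_{I_2}),\qquad
v=\tilde\chi f_A\,a_{J_1}\otimes a_{J_2},\qquad|I_i|+|J_i|=q-|E| .
$$

The bilinear form is $\mathcal B(\omega_1\otimes\omega_2,\omega_1'\otimes\omega_2')=[\omega_1\wedge\omega_1'][\omega_2\wedge\omega_2']$. The fixed cutoff $\tilde\chi$ equals one on the support of $\chi$ and is supported as in Step 2.

Dividing each $g_l$ and $a_l$ by its prescribed length turns $u$ and $v$ into packets. Since $u$ depends only on $G$ and $v$ only on $A$, each term is a Hilbert space factorization. By (5),

$$
\mathcal N(s)\lesssim e^{-cs_1^2}\,\frac{s_1}{s_2}(s_1s_2)^q\,s_E^{-2}\,(\nu_1\cdots\nu_{q-|E|})^2\prod_{j=1}^2\prod_{l=1}^{2q}r_{jl}^{-1/2}.\tag{7}
$$

**Step 4: The cases $q=2,3$.** Before Steps 1–3 are applied, the class is normalized by three operations.

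- Rescaling $G$ and $A$ by the same constant leaves $F$ unchanged.
- Inversion satisfies $F(G^{-1},A^{-1})=I-F(G,A)$.
- A constant multiple $\tau I$ may be moved from one matrix to the other, if $\tau$ is at most half the smallest eigenvalue of the matrix losing it. For the new pair, $F(G,A)=WF(G',A')W^\top$, where $W=G^{1/2}G'^{-1/2}$ depends only on $G$ and $\|W\|\le\sqrt2$.

One transfer makes the smallest eigenvalues of the two matrices comparable. An inversion and a second transfer then make both pairs of extreme eigenvalues comparable. Rescale, and replace $M$ by a suitable $M'\lesssim M$. It may then be assumed that $\nu_1\asymp\nu_2\asymp M$ and $\nu_{2q-1}\asymp\nu_{2q}\asymp1$.

For $q=2$, take $E=\{1\}$ in (7). This gives $\mathcal N(s)\lesssim e^{-cs_1^2}s_1s_2M^2/(b_1b_2)$, which implies (4).

For $q=3$, inversion and rescaling replace $\nu_l$ by $M/\nu_{7-l}$, so it may also be assumed that $\nu_3\nu_4\gtrsim M$. Then

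$$
\prod_{j,l}r_{jl}^{-1/2}\le(s_1^4\nu_1\nu_2\nu_3\nu_4)^{-1/2}\lesssim s_1^{-2}M^{-3/2}.
$$

The choices $E=\{1,2\}$ and $E=\{1\}$ bound $e^{cs_1^2}\mathcal N(s)$ by constant multiples of $M^{1/2}$ and $M^{1/2}(s_2M)^2$, respectively. Together they give (4).

**Step 5: Integration by parts for $q\ge4$.** Choose $E=\{j:s_j\nu_q\ge1\}$ in Step 3.

Apply (6) to Hodge duals, with $\xi_1,\xi_2$ in place of $x_1,x_2$. The Hodge star exchanges contraction and wedge product, up to sign. For $T\subseteq\{1,2\}$ with $\xi_T\ne0$, this gives

$$
[\omega\wedge\omega']=|\xi_T|^{-1}\sum_{S\subseteq T}\mathcal B_{S,T,\xi}(\xi_S\wedge\omega,\ \xi_{T\setminus S}\wedge\omega'),\tag{8}
$$

where the bilinear forms $\mathcal B_{S,T,\xi}$ are uniformly bounded.

By Plancherel's identity, $\int\mathcal B(u,v)\,dx$ is a constant times $\int\mathcal B(\hat u(\xi),\hat v(-\xi))\,d\xi$. At each $\xi$, apply (8) in both tensor factors, with $T$ chosen so that

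$$
|\xi_T|=\Delta(\xi):=\max\{1,|\xi_1|,|\xi_2|,|\xi_1\wedge\xi_2|\}.
$$

Up to a factor $\pm i$, wedging with $\xi_j$ corresponds to exterior differentiation in $x_j$. If this derivative falls on $f_G$ or $f_A$, it inserts one vector $g_l$ or $a_l$ and a factor $s_j$. Otherwise it changes only the smooth coefficient.

Within one tensor factor, each $j$ is used at most once across $u$ and $v$. The vectors present are distinct, since otherwise the wedge product vanishes. Include one factor $s_E^{-1}$ and normalize the vectors. Each tensor factor then contributes a constant that, for some $E'\subseteq\{1,2\}$, is at most

$$
\frac{s_{E'}}{s_E}\,\nu_1\cdots\nu_{q-|E|+|E'|}\ \le\ \nu_1\cdots\nu_q .
$$

To verify this inequality, note that the choice of $E$ gives $s_{E'}/s_E\le\nu_q^{|E|-|E'|}$. Monotonicity gives $\nu_1\cdots\nu_{q+i}\le\nu_1\cdots\nu_q\,\nu_q^{\,i}$ for $-2\le i\le2$.

Consequently, $\mathcal T_s$ is a sum of $O(1)$ terms

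$$
(\nu_1\cdots\nu_q)^2\int\Delta(\xi)^{-2}\,\mathcal B_\xi\big(\hat u_*(\xi),\hat v_*(-\xi)\big)\,d\xi .\tag{9}
$$

Here $u_*$ is a $G$-packet, $v_*$ is an $A$-packet, and the bounded bilinear forms $\mathcal B_\xi$ do not depend on the pair $(G,A)$ in the class.

**Step 6: Summation.** For $k_1,k_2\in\{1,2,4,\dots\}$, let $\Xi_{k_1,k_2}$ be the set where

$$
\max(1,|\xi_1|)\in[k_1,2k_1),\qquad\max\{1,\operatorname{dist}(\xi_2,\mathbb R\xi_1)\}\in[k_2,2k_2).
$$

On this set, $\Delta\ge k_1k_2$.

Integrate the square of the second bound in (5) in an eigenbasis, using $\langle z\rangle^{-2q}\le\prod_l\langle z_l\rangle^{-2}$. Every coordinate of $\xi_1$ lies in an interval of length $O(k_1)$. Given $\xi_1$, fix the coordinate of $\xi_2$ at which $\xi_1$ is largest in absolute value. Every other coordinate of $\xi_2$ then lies in an interval of length $O(k_2)$.

Each restricted coordinate contributes $O(\min(r_{jl},k_j))$. The unrestricted one contributes $O(r_{2l})$, and $r_{2l}\le\max(1,b_2/k_2)\min(r_{2l},k_2)$. Hence

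$$
\sup_G\|\hat u_*\|_{L^2(\Xi_{k_1,k_2})}\,\sup_A\|\hat v_*\|_{L^2(\Xi_{k_1,k_2})}
\lesssim e^{-cs_1^2}\max\Big(1,\frac{b_2}{k_2}\Big)\prod_{j=1}^2\prod_{l=1}^{2q}\frac{\min(r_{jl},k_j)^{1/2}}{r_{jl}} .
$$

Insert this bound into (9) and discard the factors with $l>q$, which are at most one. Use $s_j\nu_l\le r_{jl}\le b_j$ and $\prod_{l\le q}(s_2\nu_l/r_{2l})\le(s_2M/b_2)^2$. The result is

$$
\mathcal N(s)\lesssim e^{-cs_1^2}\,\frac{s_1}{s_2}\Big(\frac{s_2M}{b_2}\Big)^2
\Big(\sum_{k_1}\frac{\min(b_1,k_1)^{q/2}}{k_1^2}\Big)\,
b_2\Big(\sum_{k_2}\frac{\min(b_2,k_2)^{q/2-1}}{k_2^2}\Big).
$$

The two sums are $O(b_1^{q/2-2}\log2b_1)$ and $O(b_2^{(q/2-3)_+}\log2b_2)$. Moreover, $s_1M\le b_1$, $b_2\le b_1$, and $1+(q/2-2)+(q/2-3)_+=\alpha$. Therefore

$$
\mathcal N(s)\lesssim e^{-cs_1^2}\,b_1^\alpha(\log2b_1)^2\min(1,s_2M).
$$

Since $b_1\le M\langle s_1\rangle$, this gives (4) with a smaller $c$. ∎

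*Proof of Proposition 1.* Let $Z$ be any matrix with $q$ columns and $\|Z\|^2\le nq$. Put $a=1/(2nq)$, $b=2(R+a)$, and

$$
J=(I-aZZ^\top)^{-1/2},\quad G=I+bZ^\top J^2Z,\quad A=b(\Gamma+aI)^{-1}-I,\quad W=\sqrt b\,JZG^{-1/2}.
$$

Then $I\preceq G,A\preceq5q\Lambda I$, $\|J\|\le\sqrt2$ and $\|W\|\le1$. Apply the Woodbury identity to $I+Z\Gamma Z^\top=J^{-2}+Z(\Gamma+aI)Z^\top$. This gives

$$
(I+Z\Gamma Z^\top)^{-1}=J\{I-WF(G,A)W^\top\}J .
$$

The matrices $J,W,G$ depend only on the data, and $A$ depends only on $\Gamma$. For data-dependent vectors $z,z'$ of norm at most one, Lemma 3 therefore yields

$$
\gamma\{z^\top(I+Z\Gamma Z^\top)^{-1}z'\}\lesssim\Lambda^{\alpha/2}(\log\Lambda)^{2q+4}.\tag{10}
$$

Taking $z,z'$ among the columns of $(y,X)/\sqrt n$ bounds the quadratic term of $m_\theta$.

For the determinant, put $G_0=Z^\top Z$ and $\tau_0=1/(2q^2\Lambda)$. Then

$$
\log\det\Omega=\log\det(I+\tau_0G_0\Gamma)+\int_{\tau_0}^1\operatorname{tr}\{I-(I+\tau G_0^{1/2}\Gamma G_0^{1/2})^{-1}\}\frac{d\tau}{\tau}.
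$$

By (10), the integral costs one further factor of $\log\Lambda$. The kernel $\operatorname{tr}\{(G_0\Gamma)^j\}$ is an inner product between $G_0^{\otimes j}$ and a rearrangement of $\Gamma^{\otimes j}$, so its norm is at most $(q^2\Lambda)^j$. The power series of the first term thus has norm at most one. The term $\log\sigma^2$ is bounded. ∎

### B.2 Proof of Theorem 1

A measurable factorization (1) is constructed first. Start from any factorization with $\|\phi\|\le1$ and $\|h\|\le2\gamma(m)$. Project $h$ onto the closed span of $\phi$ over a countable dense set of datasets. Since $m_\theta$ is continuous in the data, weak limits extend $\phi$ to all datasets within this separable space. Projecting $\phi$ onto the closed span of $h$ makes it weakly continuous. One added coordinate makes $\|\phi\|=1$.

The message densities take the values $1\pm\tanh(\varepsilon/2)$ almost everywhere. The ratio of these values is $e^\varepsilon$, which proves privacy. For standard Gaussian $\zeta$ and a unit vector $\phi$,

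$$
E[\langle\zeta,h\rangle\operatorname{sgn}\langle\zeta,\phi\rangle]=\sqrt{2/\pi}\,\langle\phi,h\rangle,\qquad
E[\langle\zeta,h\rangle^2\operatorname{sgn}\langle\zeta,\phi\rangle]=0 .
$$

Thus (2) is an average of independent terms with conditional means $m_\theta(\mathcal D_k)$ and second moments at most $2\pi\coth^2(\varepsilon/2)\gamma(m)^2$. Proposition 1 gives both the conditional and the unconditional bound. ∎

### B.3 Proof of Theorem 2

Let $\mathcal D_+(v)$ and $\mathcal D_-(v)$ be datasets that do not depend on $u$, and let $\lambda\in\{1/2,1\}$. For $|t|\le1$, define $P_{u,t}$ as follows.

- With probability $\lambda$, draw $v$ from $|\pi_u|$, draw a sign $s$ with mean $t\operatorname{sgn}\pi_u(v)$, and output $\mathcal D_s(v)$.
- Otherwise, draw from a law that may depend on $u$ but not on $t$.

The next lemma adapts the information bounds of Duchi et al. (2018) and Edmonds et al. (2020).

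**Lemma 4.** *Let $C_0\ge1$. Suppose that, under each site's mechanism, all pairs of datasets are $(C_0,C_0/K)$-indistinguishable and each pair $\mathcal D_\pm(v)$ is $(C_0\varepsilon,C_0/K)$-indistinguishable. Let $t^2=c\min\{1,\Lambda^\alpha/(K\varepsilon^2)\}$, with $c$ sufficiently small in terms of $q$ and $C_0$. Then, for some $u$, the transcripts under $P_{u,t}$ and $P_{u,-t}$ have total variation distance at most $1/2$.*

*Proof.* Constants may depend on $C_0$. Condition on the public randomness and fix a site. Let $Q_0$ be its message law on one reference dataset.

Let $\varrho_{\mathcal D}$ be the density of the absolutely continuous part of $Q(\cdot\mid\mathcal D)$ relative to $Q_0$, truncated at $e^{C_0}$. Privacy gives

$$
Q(\cdot\mid\mathcal D)=\varrho_{\mathcal D}Q_0+Q'_{\mathcal D},\qquad
\|Q'_{\mathcal D}\|\le C_0/K,\qquad
\int(e^{-C_0}-\varrho_{\mathcal D})_+\,dQ_0\le C_0/K,
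$$

where $Q'_{\mathcal D}$ is a positive measure.

Put $g_v=\varrho_{\mathcal D_+(v)}-\varrho_{\mathcal D_-(v)}$, so that $|g_v|\le e^{C_0}$. By the second privacy assumption, $|g_v|$ is also at most $e^{C_0}(e^{C_0\varepsilon}-1)$ plus a nonnegative function of $Q_0$-integral at most $2C_0/K$. Hence $\int g_v^2\,dQ_0\lesssim\varepsilon^2+1/K$.

Under $P_{u,\pm t}$, the truncated parts mix to densities $a_u\pm tb_u$, where

$$
a_u=E_{P_{u,0}}\varrho_{\mathcal D},\qquad b_u=\frac\lambda2\int\pi_u(v)g_v\,dv,\qquad|b_u|\le a_u .
$$

The remainders mix to measures $a_u'\pm tb_u'$, where $|b_u'|\le a_u'$ and $a_u'$ has mass at most $C_0/K$.

Let $\mathsf H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Use $(\sqrt{a+tb}-\sqrt{a-tb})^2\le2t^2b^2/a$ and the subadditivity of $(a,b)\mapsto b^2/a$. The two message laws then satisfy

$$
\mathsf H^2\le2t^2\Big(\int\frac{b_u^2}{a_u}\,dQ_0+\frac{C_0}K\Big).
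$$

Where $a_u<e^{-C_0}/2$, one has $b_u^2/a_u\le a_u\le e^{-C_0}-a_u$. By Jensen's inequality, this set contributes at most $C_0/K$ to the integral. Elsewhere, $b_u^2/a_u\lesssim b_u^2$. Applying Lemma 2 for each message value gives

$$
E_u\mathsf H^2\lesssim t^2(\varepsilon^2\Lambda^{-\alpha}+1/K).
$$

Squared Hellinger distance is subadditive over independent sites. After averaging over the public randomness, the full transcripts satisfy $E_u\mathsf H^2\lesssim t^2(K\varepsilon^2\Lambda^{-\alpha}+1)\le2c$. Total variation is at most $\mathsf H$, so the claim follows. ∎

*Proof of Theorem 2.* Take $X=\mathbf 1_n$, with any further columns equal to zero. Let $\theta_u$ have first fixed effect one, other fixed effects zero, $\sigma^2=1$ and $\Gamma=\Gamma_u$. Then

$$
\ell_{P_{u,t}}(\theta_u)-\ell_{P_{u,-t}}(\theta_u)=\lambda t\int\pi_u(v)\{m_{\theta_u}(\mathcal D_+(v))-m_{\theta_u}(\mathcal D_-(v))\}\,dv .\tag{11}
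$$

It suffices to choose $\mathcal D_\pm$ so that Lemma 4 applies and (11) has absolute value $\gtrsim|t|$. Under one of the two laws, any estimator then misses by at least half this gap with probability at least $1/4$.

*Site-level privacy.* Give $\mathcal D_\pm(v)$ the design indexed by $v$ and the outcome $y=\pm\mathbf 1_n$. By (3), the expression in braces equals $2f(B)$. Lemma 1 shows that the gap is at least $2\lambda\kappa|t|$, and Lemma 4 applies with $C_0=1$.

*Record-level privacy.* By group privacy, any two datasets are $(n\varepsilon,ne^{n\varepsilon}\delta)$-indistinguishable. Here $n\varepsilon\le\bar\varepsilon$ and $ne^{n\varepsilon}\delta\le e^{\bar\varepsilon}/K$. If $n$ is below a constant $n_0(q)$, the preceding construction applies with $C_0=\max(n_0,e^{\bar\varepsilon})$.

For $n\ge n_0$, set $y=0$ and give $\mathcal D_+(v)$ the design indexed by $v$. Obtain $\mathcal D_-(v)$ by increasing $Z_{1,r+1}$ by $\eta/\sqrt\rho\le1/3$. The two datasets differ in one patient, so Lemma 4 applies.

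For $\mathcal D_-(v)$, the matrix $Y=\sqrt\rho\,ZU$ equals $OB$ with $\eta$ added to its $(1,1)$ entry. The rows of $O$ have norm at most $\sqrt{3/n}$. On the support of $\pi_u$, therefore,

$$
Y^\top Y=B^\top B+\eta^2e_1e_1^\top+O(n^{-1/2}),\qquad Y^\top\mathbf 1_n/\sqrt n=B^\top w+O(n^{-1/2}).
$$

The Woodbury identity gives

$$
n^{-1}\mathbf 1_n^\top(I+YY^\top)^{-1}\mathbf 1_n=1-w^\top B(H^{-2}+B^\top B)^{-1}B^\top w+O(n^{-1/2})=f_\eta(B)+O(n^{-1/2}).
$$

Both determinant terms in $m_{\theta_u}$ are $O(1/n)$. The expression in braces in (11) is thus $-\frac12(f-f_\eta)(B)+O(n^{-1/2})$. For large enough $n_0$, Lemma 1 gives a gap of at least $\lambda\kappa|t|/4$. ∎

### B.4 Proof of Theorem 3

**Construction.** Let $\Gamma_0=\Gamma_u+c'I/n$, where $c'q=\min(1/8,\kappa/2)$, and put $\Omega_0=I+Z\Gamma_0Z^\top$. Then $0\prec\Gamma_0\prec RI$. On the support of $\pi_u$,

$$
\|Z\Gamma_0Z^\top\|\le\tfrac19+\tfrac18<\tfrac14,\qquad|n^{-1}\mathbf 1_n^\top\Omega_0^{-1}\mathbf 1_n-f(B)|\le\kappa/2 .\tag{12}
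$$

Use $P_{u,\pm t}$ with $\lambda=1/2$. The datasets $\mathcal D_\pm(v)$ have the design indexed by $v$ and the outcome $y=\pm\mathbf 1_n/(3\sqrt n)$. In the other branch, draw $v$ from $|\pi_u|$ and set

$$
y=\tfrac13\,(2\Omega_0-\mathbf 1_n\mathbf 1_n^\top/n)^{1/2}\,\omega,
$$

where $\omega$ is a vector of independent uniform signs.

The matrix under the root has eigenvalues in $[1,5/2]$ on the range of $O$ and equals $2I$ on its complement. Its root is therefore $\sqrt2I+ONO^\top$ with $\|N\|\le1/2$. Hence $|y_i|\le(\sqrt2+\sqrt3/2)/3<1$, and (A2) holds.

Under $P_{u,\pm t}$,

$$
E(yy^\top\mid Z)=\Sigma_0:=\Omega_0/9,\qquad E(y\mid Z)=\mu\operatorname{sgn}\psi(B)\,\mathbf 1_n,\qquad\mu=\pm\frac t{6\sqrt n}.
$$

This proves property 1.

**Location of the maximizers.** For $\Sigma=\sigma^2\Omega$, put

$$
g=n^{-1}\mathbf 1_n^\top\Sigma^{-1}\mathbf 1_n,\qquad W=Eg,\qquad a=E\{g\operatorname{sgn}\psi(B)\},
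$$

so that $|a|\le W$. A subscript $0$ denotes the value at $\Sigma_0$. By (12) and Lemma 1, $36/5\le g_0\le9$ and $a_0/W_0\ge\kappa/2$. Also, $\beta_*=\mu a_0/W_0$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma^{-1}\Sigma_0$, and let $\mathcal S=E\sum_i(\lambda_i-1-\log\lambda_i)\ge0$. Then

$$
-2n\,\ell_P(\theta)=\text{constant}+\mathcal S+n(W\beta^2-2\mu a\beta).
$$

The minimum over $\beta$ is attained at $\mu a/W\in[-1,1]$. Apart from the constant, it equals $\mathcal S-n\mu^2a^2/W$, which is nonpositive at $\Sigma_0$. Every maximizer of $\ell_P$ therefore satisfies $\mathcal S\le n\mu^2W\le t^2W$.

Let $\Delta=\max_i|\lambda_i-1|$, so that $|g-g_0|\le9\Delta$. Since $x-1-\log x\gtrsim\min(|x-1|,|x-1|^2)$, it follows that

$$
|a-a_0|+|W-W_0|\lesssim E\Delta\lesssim\mathcal S+\sqrt{\mathcal S}.
$$

Thus $\mathcal S\lesssim t^2(1+\mathcal S)$, which gives $\mathcal S\lesssim t^2$ when $c$ is small. Consequently,

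$$
\beta_0=\mu\{a_0/W_0+O(t)\}=\beta_*+O(t^2/\sqrt n).
$$

This proves property 2.

**Testing.** For small $c$, every $\beta_0$ has the sign of $\mu$ and absolute value at least $\kappa|\mu|/4$. Lemma 4 applies with $C_0=1$ under site-level privacy, and with $C_0=e^n$ under record-level privacy. For the resulting $u$, under one of the two laws, $\hat\beta$ fails to have the sign of $\mu$ with probability at least $1/4$. Under that law,

$$
E(\hat\beta-\beta_0)^2\ge\kappa^2\mu^2/64\gtrsim t^2/n .
$$

This proves property 3. ∎
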